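# Gaussian polynomial models of convex bodies, and the cost of importance sampling for volumes in $n$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of a convex body is proportional to the mean $n$-th power of its extent along a random direction. It has been suggested that importance sampling of the directions may keep this estimate efficient for large $n$. We determine what it can achieve, by first showing that every convex body has a short approximate description. For every centred log-concave vector $X$ in $\mathbb R^n$ and $0<\varepsilon<1$, there is a polynomial $P$ of degree $O(\varepsilon^{-1}\log^{19}(2n/\varepsilon))$, in polynomially many independent Gaussians $G$, such that $\mathbb E\|P(G)\|=(1\pm\varepsilon)\,\mathbb E\|X\|$ for all norms simultaneously. Consequently, for $\varepsilon\ge 1/n$, a list of $\exp\exp(O(\varepsilon^{-1}\log^{20}n))$ bodies approximates every convex body within $1+\varepsilon$ in the partial containment distance. For $1/n\le\varepsilon\le c/\log n$, the factor $\varepsilon^{-1}$ is optimal in both statements, up to logarithms. For volumes at a fixed tolerance, adaptive importance sampling needs $\exp(\Omega(\sqrt n))$ extents in the worst case, and $\exp(O(\sqrt n\log^{10}n))$ suffice for convex bodies lying between the centred balls of radii $1$ and $2^n$. These bounds count evaluations of extents, not arithmetic operations.

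## 1. Introduction

Markov chain Monte Carlo methods estimate the volume of a convex body with polynomially many membership queries [17]; see [22] for recent bounds. Arun and Venkatapathi [1] studied an alternative with independent samples, the $n$-sphere Monte Carlo (NSMC) method, which averages the $n$-th power of the extent over random directions. They proved that $O(n)$ samples suffice when the extent density is fixed and bounded above and below. For most convex shapes this density changes with $n$, and they suggested importance sampling to capture its tail. Some adaptation to the body is to be expected, since non-adaptive membership algorithms need exponentially many queries [25]. The cost of a given proposal is also well understood [8]. What remains is a geometric question: how closely can a description of limited size fit an arbitrary convex body?

When the whole boundary must be fitted, the answer is discouraging. A net of any fixed accuracy in the Banach–Mazur distance has $\exp\exp(\Theta(n))$ members [7, 24]. The known approximation of a norm by a polynomial of fixed degree loses a factor of order $\sqrt n$ [3]. Learning a body up to a small symmetric difference needs $\exp(\Omega(\sqrt n))$ random points [15].

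More is possible when only the bulk of the volume matters. Eldan and Lehec [13] and Bizeul and Klartag [4] proved the two sides of a comparison with the Gaussian: every norm has the same mean, within a factor $O(\log n)$, under an isotropic log-concave law and under the standard Gaussian law. Bizeul and Klartag deduced that any two convex bodies, suitably positioned, contain 99% of each other after a polylogarithmic dilation. The cube shows that these factors must grow with $n$. A dilation by $\lambda$ costs $\lambda^n$ in volume, so importance sampling needs a comparison with a factor close to one.

This paper proves such a comparison. Replacing the Gaussian by a Gaussian polynomial of degree $\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon)$ reduces the factor $O(\log n)$ to $1+\varepsilon$, for all norms at once (Theorem 4.5). Thus $\exp(\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon))$ bits determine a convex body up to an affine map, a dilation by $1+\varepsilon$ and 1% of its volume, with containment in both directions (Theorem 4.6). For fixed $\varepsilon$ this is quasi-polynomial in $n$, where exact containment needs exponentially many bits. The dependence on $\varepsilon$ is optimal up to logarithms for $1/n\le\varepsilon\le c/\log n$ (Theorem 6.3). The main step is a coupling which places any log-concave law of bounded support, in the convex order, between two smooth images of one log-concave vector.

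The question raised in [1] can then be answered for convex bodies. For $1/n\le\varepsilon\le1/2$, a proposal built from $\exp(O(\varepsilon^{-1}\log^{20}n))$ pilot queries brings the number of independent samples down to $e^{O(\varepsilon n)}$ (Theorem 4.7). No proposal built from $m$ queries brings it below $\exp(cn/\log(m+2)-C)$ in the worst case (Theorem 6.2). The best total cost is therefore $\exp(n^{1/2+o(1)})$, even when the proposal is revised after every sample. We have not optimized the powers of the logarithms.

## 2. Frequently used terms and symbols

Throughout, $n\ge2$, and $c,C$ are positive absolute constants which may change between lines.

**$B$, $v_n$, $S^{n-1}$** are the unit ball, its volume and its boundary. Densities on $S^{n-1}$ are taken relative to the uniform probability measure.

**Extent function.** For a convex body $K$ with the origin in its interior, $S(\hat s)=\max\{r:r\hat s\in K\}$.

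**Gauge.** A convex, positively homogeneous function $\varphi:\mathbb R^n\to[0,\infty)$. Norms are gauges, and so is $\|x\|_K=\inf\{t>0:x\in tK\}$.

**Isotropic.** A random vector is isotropic if it has mean zero and identity covariance. A body is isotropic if its uniform law is. Log-concave vectors are assumed to have densities.

**$G$, $W_2$** denote a standard Gaussian vector and the quadratic Wasserstein distance.

**Close in gauges.** Two bodies with uniform vectors $X,X'$ are $\varepsilon$-close in gauges if $\mathbb E\varphi(X)\le(1+\varepsilon)\mathbb E\varphi(X')$ and $\mathbb E\varphi(X')\le(1+\varepsilon)\mathbb E\varphi(X)$ for every gauge.

**Partial containment distance** [4]. $d_{PC}(K,L)$ is the infimum of $\lambda^2$, $\lambda\ge1$, over affine images $K',L'$ of $K,L$ such that $\lambda L'$ contains 99% of the volume of $K'$ and $\lambda K'$ contains 99% of the volume of $L'$.

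**$\mathcal N(n,\varepsilon)$** is the least size of a list of convex bodies such that every convex body in $\mathbb R^n$ has $d_{PC}\le1+\varepsilon$ from some member.

We use the following known results.

**(R1)** Marginals of log-concave functions are log-concave. A probability density which is a log-concave function times $e^{-t|x|^2/2}$ has Poincaré constant at most $1/t$ [6]. Every log-concave law has Poincaré constant at most $C_0\log n\,\|\mathrm{Cov}\|_{op}$ [20].

**(R2)** If $W$ is isotropic, log-concave and independent of $G$, then for $0<\tau\le c/\log n$,
$$\mathbb P\big(\|\mathrm{Cov}(W\mid \tau W+G)\|_{op}>2\big)\le Ce^{-c/\tau^2}.$$
This is the covariance estimate for stochastic localization at time $\tau^2$ in [21, Section 5], combined with [20].

**(R3)** For a gauge $\varphi$ and an isotropic log-concave $X$, we have $\mathbb E\varphi(G)\le C\log n\,\mathbb E\varphi(X)$ [4, Theorem 1.5]. If $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{|\theta|^2/2}$ for all $\theta$, then $\mathbb E\varphi(Z)\le C\,\mathbb E\varphi(G)$ [26]. Since $\varphi\ge\langle\theta,\cdot\rangle_+$ for some $\theta$ of length $\mathrm{Lip}(\varphi)$, the first bound gives
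$$\mathrm{Lip}(\varphi)\le C\log n\;\mathbb E\varphi(X).\tag{2.1}$$

**(R4)** Let $\pi\propto e^{-f}$ with $\alpha I\preceq D^2f\preceq MI$, $\alpha>0$, and let $h\le2/(\alpha+M)$. With independent standard Gaussians $\xi_i$, the iteration $w_{i+1}=w_i-h\nabla f(w_i)+\sqrt{2h}\,\xi_{i+1}$ satisfies [11, Theorem 1]
$$W_2(w_J,\pi)\le(1-\alpha h)^JW_2(w_0,\pi)+1.65\,(M/\alpha)\sqrt{hn}.$$

**(R5)** An isotropic convex body lies between $B$ and $(n+1)B$ [16]. If $K$ is convex and $B\subset K\subset RB$, a point within total variation $\delta$ of uniform on $K$ can be drawn with $\mathrm{poly}(n,\log R,1/\delta)$ membership queries [17].

## 3. Estimation of volume

### 3.1. Problem statement

A convex body with $B\subset K\subset2^nB$ is given by its extent function $S$. Its volume $V$ is to be estimated by
$$V_N=\frac{v_n}{N}\sum_{i=1}^N\frac{S(\hat s_i)^n}{q_i(\hat s_i)},\tag{3.1}$$
where the sample $\hat s_i$ is drawn from a positive density $q_i$, the *proposal*. The estimate is unbiased, and $q_i\equiv1$ is the NSMC method. The sampler may also make $m$ *pilot* queries to $S$ in directions of its choice.

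In a *two-stage* sampler, the pilot queries are chosen adaptively and come first. They determine a single proposal, from which the $N$ samples are drawn independently. In a *fully adaptive* sampler, every pilot direction and every proposal may depend on all earlier answers.

A sampler *succeeds* if $|V_N-V|\le V/10$ with probability at least $0.9$, for every such $K$. We ask for which $m$ and $N$ this is possible. Only evaluations of $S$ are counted.

### 3.2. Solution

We construct a finite family $\mathcal L$ of convex bodies, depending only on $n$ and $\varepsilon$. For every admissible $K$, some member contains nearly all of $K$ and has volume at most $e^{O(\varepsilon n)}V$. The pilot finds such a member, and the directions of its points serve as the proposal.

**Algorithm 1** (with $\eta=10^{-4}$).

1. Draw $t=\lceil C\log(2|\mathcal L|)\rceil$ independent points, each within total variation $1/(100t)$ of uniform on $K$. Use (R5), answering each membership query with one extent.
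2. Among the members of $\mathcal L$ that miss at most $2\eta t$ of the points, choose one of least volume and call it $L$. If there is none, take $L=B$.
3. Set
$$q(\hat s)=\frac12+\frac{nv_n}{2\operatorname{vol}L}\int_0^\infty r^{n-1}\mathbf 1_L(r\hat s)\,dr .$$
4. Draw $N$ independent directions from $q$ and return (3.1).

The work lies in bounding the size of $\mathcal L$.

## 4. Analysis

Adding independent Gaussian noise of variance $s$ smooths a law at the scale $\sqrt s$, but for the cube it also changes the mean of the maximum norm at order $\sqrt s$. We first construct a dependent noise that gives the same smoothness with a change of order only $s\log n$. We then convert smoothness at the scale $\sqrt s$ into a polynomial of degree about $1/s$.

### 4.1. A coupling with two martingale identities

The fixed point below is a variant of the Schrödinger system of entropic optimal transport. Damping the iteration by an exponent is familiar from [10]. Preservation of convexity along such iterations was used in [14], and bounds on the conditional covariance in [9]. What we take from the system is the pair of identities (4.1).

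**Lemma 4.1.** *Let $X$ be isotropic and log-concave with law $\mu$ of bounded support, and let $0<s<1$. There is a vector $Y$, coupled to $X$, with a smooth density $e^{-U}$ and Gaussian tails, for which the following hold with $a(y)=\mathbb E[X\mid Y=y]$ and $Z=\nabla U(Y)$.*

*(a) The law of $X$ given $Y=y$ is proportional to $e^{u(x)-|x-y|^2/2s}\mu(dx)$, with $u$ concave. Also $\nabla U(y)=y-a(y)$ and $0\preceq D^2U\preceq I$.*

*(b) We have*
$$\mathbb E[X\mid Y]=a(Y),\qquad \mathbb E[\,a(Y)+sZ\mid X\,]=X.\tag{4.1}$$

*(c) $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. Moreover $\mathbb EY=0$ and $I\preceq\mathrm{Cov}\,Y\preceq4I$.*

*Proof.* Let $K\subset RB$ be the support of $\mu$, let $\beta=1-s$, and let $\gamma_s$ be the centred Gaussian density with covariance $sI$. For continuous $u$ on $K$, put
$$F_u(y)=\int e^{u(x)}\gamma_s(y-x)\,\mu(dx),\qquad \mathcal Tu(x)=-\log\int\gamma_s(y-x)F_u(y)^{-\beta}\,dy .$$
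Since $F_u(y)\ge c_ue^{-(|y|+R)^2/2s}$, the last integrand is at most $e^{-|y|^2/2+O(1+|y|)}$, uniformly in $x\in K$. So $\mathcal Tu$ is continuous. The definitions give $\|\mathcal Tu-\mathcal Tu'\|_\infty\le\beta\|u-u'\|_\infty$.

If $u$ is concave, then $F_u$ is log-concave by (R1). By Hölder's inequality, $\int\gamma_s(w)F_u(x+w)^{-\beta}dw$ is then log-convex in $x$, so $\mathcal Tu$ is concave. Hence $\mathcal T$ has a concave fixed point $u$.

Write $F=F_u$, and give $(X,Y)$ the law
$$e^{u(x)}\gamma_s(y-x)F(y)^{-\beta}\,\mu(dx)\,dy .$$
Its first marginal is $e^{u-\mathcal Tu}\mu=\mu$. Its second has density $F^{1-\beta}=e^{-U}$, where $U=-s\log F$. Differentiation gives $\nabla U(y)=y-a(y)$ and $Da(y)=s^{-1}\mathrm{Cov}(X\mid Y=y)$. The last matrix lies between $0$ and $I$ by (R1), which proves (a). Since $a$ is bounded, $Y$ has Gaussian tails.

Given $X=x$, the density of $Y$ is proportional to $\exp(-|x-y|^2/2s+\beta U(y)/s)$. It has Gaussian decay, so its logarithmic gradient has mean zero. Therefore
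$$x=\mathbb E[Y-\beta Z\mid X=x]=\mathbb E[a(Y)+sZ\mid X=x],$$
which proves (b).

Since $D^2U\preceq I$, we have $U(y-\theta)\le U(y)-\langle\theta,\nabla U(y)\rangle+|\theta|^2/2$. Integrating $e^{-U(y-\theta)}$ gives the first claim in (c). In particular $\mathbb EZ=0$ and $\mathrm{Cov}\,Z\preceq I$. Also $a(Y)$ is centred and $\mathrm{Cov}\,a(Y)\preceq\mathrm{Cov}\,X=I$. As $Y=a(Y)+Z$, it is centred with $\mathrm{Cov}\,Y\preceq4I$. Finally, integration by parts gives $\mathbb E\langle\theta,Y\rangle\langle\theta,Z\rangle=|\theta|^2$, and Cauchy–Schwarz yields $\mathrm{Cov}\,Y\succeq I$. ∎

By Jensen's inequality, (4.1) implies that for every convex $f$,
$$\mathbb Ef(a(Y))\le\mathbb Ef(X)\le\mathbb Ef(a(Y)+sZ).\tag{4.2}$$

### 4.2. Bounds on derivatives

For a smooth map $\Phi$ between Euclidean spaces and $j\ge1$, define pointwise
$$[\Phi]_j=\frac1{j!}\sup_{|\theta|=1}\big\|D^j\langle\theta,\Phi\rangle\big\|_{HS},$$
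where $\|\cdot\|_{HS}$ is the Euclidean norm of the full tensor. Thus $[\Phi]_1=\|D\Phi\|_{op}$. These quantities compose without dimensional factors.

**Lemma 4.2.** *With $[F]_i$ evaluated at the image point,*
$$[F\circ\Phi]_j\le\sum_{i=1}^j[F]_i\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}[\Phi]_{j_1}\cdots[\Phi]_{j_i}.$$

*Proof.* The linear map $A_l:\theta\mapsto D^l\langle\theta,\Phi\rangle/l!$ has operator norm $[\Phi]_l$. Composing Taylor expansions shows that $D^j\langle\theta,F\circ\Phi\rangle/j!$ is the symmetrization of
$$\sum_i\sum_{j_1+\dots+j_i=j}(A_{j_1}\otimes\dots\otimes A_{j_i})\,\frac{D^i\langle\theta,F\rangle}{i!}.$$
Operator norms multiply under tensor products, and symmetrization is an orthogonal projection. ∎

The next proof uses the known device of iterating the Poincaré inequality along Appell polynomials.

**Lemma 4.3.** *Let $\Xi$ have all exponential moments and Poincaré constant at most $\sigma^2$. Let $b(\theta)=\mathbb E[\Xi e^{\langle\theta,\Xi\rangle}]/\mathbb Ee^{\langle\theta,\Xi\rangle}$. Then $[b]_j(0)\le\sigma^{j+1}$ for all $j\ge1$.*

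*Proof.* Define symmetric tensors $Q_j(x)$, polynomial in $x$, by the expansion at $\theta=0$
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,\Xi\rangle}}=\sum_{j\ge0}\langle Q_j(x),\theta^{\otimes j}\rangle .$$
Then $Q_0=1$, and $\mathbb EQ_j(\Xi)=0$ for $j\ge1$. For a symmetric $j$-tensor $A$ with slices $A_i=A(e_i,\cdot)$, differentiation in $x$ gives $\partial_i\langle A,Q_j\rangle=\langle A_i,Q_{j-1}\rangle$. The Poincaré inequality and induction yield
$$\mathbb E\langle A,Q_j(\Xi)\rangle^2\le\sigma^{2j}\|A\|_{HS}^2 .$$
For a unit vector $e$, we have $D^j\langle e,b\rangle(0)/j!=\mathbb E[\langle e,\Xi-\mathbb E\Xi\rangle Q_j(\Xi)]$. Pair this with $A$ and apply Cauchy–Schwarz, using $\mathrm{Var}\langle e,\Xi\rangle\le\sigma^2$. ∎

### 4.3. Reduction to a polynomial

We generate $Y$ from Gaussians in two stages: a short run of the heat-flow transport of Kim and Milman [18], followed by Langevin steps. Mikulincer and Shenfeld [23] used stochastic localization to bound the first derivative of a related map. Here derivatives of high order are needed.

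**Lemma 4.4.** *In the setting of Lemma 4.1, let $0<\delta<1$ and $\ell=\lceil\log(2n/s\delta)\rceil$. There is a polynomial $P:\mathbb R^{n'}\to\mathbb R^n$ with*
$$\deg P\le C\ell^{18}/s,\qquad n'\le Cn^2\ell^{10}/\delta^2,\qquad W_2\big(P(G),a(Y)\big)\le\delta .$$

*Proof.* Write $\widehat\Phi(r)=\sum_{j=1}^{\ell}[\Phi]_jr^j$. Lemma 4.2 gives
$$\widehat{F\circ\Phi}(r)\le\sum_{i\ge1}[F]_i\,\widehat\Phi(r)^i.\tag{4.3}$$

*Step 1: normalization.* Moving $y$ by $\theta$ tilts the conditional law of $X$ by $\theta/s$, and this law has Poincaré constant at most $s$. By Lemma 4.3, $[a]_j\le s^{(1-j)/2}$ everywhere. The same bound holds for $\nabla U$, by Lemma 4.1(a).

Let $\Sigma=\mathrm{Cov}\,Y$. The vector $W=\Sigma^{-1/2}Y$ is isotropic and log-concave, with potential $U_0(w)=U(\Sigma^{1/2}w)$ up to a constant. Put $a_0(w)=a(\Sigma^{1/2}w)$ and $\rho=\sqrt s/2$. Since $\|\Sigma^{1/2}\|_{op}\le2$, the map $a_0$ is 2-Lipschitz and
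$$[a_0]_j\le4\rho^{1-j},\qquad[\nabla U_0]_j\le4\rho^{1-j}\qquad(j\ge1).\tag{4.4}$$

*Step 2: a flow to a noisy observation of $W$.* Let $T=c_1\ell^{-3/2}\le1$, with $c_1$ small enough that (R2) applies for $\tau\le T$. Let $p_\tau$ be the density of $\tau W+G$, with $G$ independent of $W$. Let $b_\tau(z)$ and $\Gamma_\tau(z)$ be the mean and covariance of $W$ given $\tau W+G=z$. By (R1), this conditional law has Poincaré constant at most $\sigma_\tau(z)^2$, where
$$\sigma_\tau(z)=\min\Big\{\tau^{-1},\ \big(C_0\log n\,\|\Gamma_\tau(z)\|_{op}\big)^{1/2}\Big\}.$$
Moving $z$ by $\theta$ tilts it by $\tau\theta$, so Lemma 4.3 gives
$$[b_\tau]_j\le\tau^j\sigma_\tau^{j+1}\le\sigma_\tau\qquad(j\ge1).\tag{4.5}$$

The field $b_\tau(z)$ is smooth in $(\tau,z)$, including at $\tau=0$, and is $1/\tau$-Lipschitz in $z$. Hence $\partial_\tau z_\tau=b_\tau(z_\tau)$, $z_0=g$, defines smooth injective maps $g\mapsto z_\tau(g)$. Direct differentiation gives $\partial_\tau p_\tau+\mathrm{div}(p_\tau b_\tau)=0$, so $p_\tau(z_\tau)\det Dz_\tau=p_0$. Thus $z_\tau(g)$ has density $p_\tau$ when $g$ is standard Gaussian.

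Put $\Lambda=\int_0^T\sigma_\tau(z_\tau)\,d\tau$. By (4.3) and (4.5), as long as $\widehat z_\tau(r)\le1/2$,
$$\widehat z_\tau(r)\le r+2\int_0^\tau\sigma_t(z_t)\,\widehat z_t(r)\,dt .$$
Write $z=z_T$. Grönwall's inequality and continuity give
$$\widehat z(r)\le re^{2\Lambda}\quad\text{whenever } re^{2\Lambda}<1/2.\tag{4.6}$$
Apply Jensen's inequality in $\tau$, and split according to whether $\|\Gamma_\tau\|_{op}\le2$. By (R2),
$$\mathbb Ee^{4\ell\Lambda}\le\frac1T\int_0^T\mathbb Ee^{4\ell T\sigma_\tau(z_\tau)}d\tau\le e^{C\ell T\sqrt{\log n}}+C\sup_{\tau>0}e^{4\ell T/\tau-c/\tau^2}\le C.\tag{4.7}$$

*Step 3: from the observation to $W$.* Given $TW+G=z$, the potential of $W$ is $U_0(w)+|z-Tw|^2/2$. Its Hessian lies between $T^2I$ and $5I$. Set $w_0=0$ and
$$w_{i+1}=R(w_i)+hTz+\sqrt{2h}\,\xi_{i+1},\qquad R(w)=w-h\nabla U_0(w)-hT^2w .$$
Choose
$$H=\lceil T^{-2}\log(8\sqrt n/\delta)\rceil\le C\ell^4,\qquad h^{-1}=\lceil72^2\,n\,T^{-4}\delta^{-2}\rceil,\qquad J=H/h .$$
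Applying (R4) for each $z$ and averaging over $z$,
$$W_2(w_J,W)\le e^{-T^2H}\sqrt n+9T^{-2}\sqrt{hn}\le\delta/4 .$$
So $\Phi=a_0(w_J)$ satisfies $W_2(\Phi,a(Y))\le\delta/2$. It is a smooth bounded function of the Gaussian vector $(g,\xi_1,\dots,\xi_J)$, which has dimension $n'=n(J+1)\le Cn^2\ell^{10}/\delta^2$.

*Step 4: derivatives of $\Phi$.* We have $[R]_1\le1$, and $[R]_j\le4h\rho^{1-j}$ for $j\ge2$. For $i\le J$, the derivative of $w_i$ in $g$ has norm at most $H[z]_1$. Its derivative in each $\xi_l$ has norm at most $\sqrt{2h}$. These blocks add in squares, so
$$[w_i]_1\le H[z]_1+\sqrt{2H}.$$
Let $M_i=\widehat w_i(r)-r[w_i]_1$ collect the terms of order at least two. If $\widehat w_i(r)\le\rho/2$, Lemma 4.2 gives
$$M_{i+1}\le M_i+8h\,\widehat w_i(r)^2/\rho+h\big(\widehat z(r)-r[z]_1\big).$$

Fix a point of $\mathbb R^{n'}$ and take $r=\rho e^{-2\Lambda}/(96H^2)$ there, so that (4.6) applies. We claim that $\widehat w_i(r)\le\rho/(16H)$ for all $i\le J$. This holds for $i=0$. If it holds up to some $i<J$, summing the inequalities above gives
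$$\widehat w_{i+1}(r)\le H\widehat z(r)+r\sqrt{2H}+\frac{8H}{\rho}\Big(\frac{\rho}{16H}\Big)^2\le3Hre^{2\Lambda}+\frac{\rho}{32H}=\frac\rho{16H}.$$
Now (4.3) and (4.4) give $\widehat\Phi(r)\le8\widehat w_J(r)\le1$. Hence $[\Phi]_j\le r^{-j}$ for $j\le\ell$. By (4.7), these derivatives are all square integrable, and
$$\mathbb E[\Phi]_\ell^2\le C\,(96H^2/\rho)^{2\ell}.$$

*Step 5: truncation.* If a scalar function $f$ has Hermite components $f_j$ of degree $j$, then
$$\mathbb E\|D^\ell f\|_{HS}^2=\sum_jj(j-1)\cdots(j-\ell+1)\,\mathbb Ef_j^2 .$$
(The case $\ell=1$ is the usual route to approximating Lipschitz functions; see [5].) Let $P$ be the Hermite projection of $\Phi$ onto degrees at most $k$, where $k\ge2\ell$. Summing over the $n$ coordinates and using $\ell!\le\ell^\ell$,
$$\mathbb E|\Phi-P|^2\le Cn\Big(\frac{2\cdot96^2\,\ell^2H^4}{k\rho^2}\Big)^{\ell}.$$
Since $n/\delta^2\le e^{2\ell}$, this is at most $\delta^2/4$ for $k=\lceil C\ell^2H^4/\rho^2\rceil\le C\ell^{18}/s$. ∎

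Combining this lemma with (4.2) gives the main result.

**Theorem 4.5.** *Let $X$ be a centred log-concave vector in $\mathbb R^n$ and let $0<\varepsilon<1$. There is a polynomial $P:\mathbb R^{n'}\to\mathbb R^n$, with $n'\le(2n/\varepsilon)^C$ and $\deg P\le C\varepsilon^{-1}\log^{19}(2n/\varepsilon)$, such that for every gauge $\varphi$,*
$$(1-\varepsilon)\,\mathbb E\varphi(X)\le\mathbb E\varphi(P(G))\le(1+\varepsilon)\,\mathbb E\varphi(X).\tag{4.8}$$

*Proof.* The statement is invariant under invertible linear maps, so let $X$ be isotropic. Conditioning on a large ball and restoring isotropy changes $X$ arbitrarily little in $W_2$. By (2.1), we may therefore assume bounded support, at the cost of a constant factor in $\varepsilon$.

Gauges are subadditive. By (4.2), Lemma 4.1(c) and (R3),
$$0\le\mathbb E\varphi(X)-\mathbb E\varphi(a(Y))\le s\,\mathbb E\varphi(Z)\le Cs\log n\;\mathbb E\varphi(X).$$
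By Lemma 4.4 and (2.1),
$$|\mathbb E\varphi(P(G))-\mathbb E\varphi(a(Y))|\le C\delta\log n\;\mathbb E\varphi(X).$$
Take $s=\delta=c\varepsilon/\log n$, so that $\ell\le C\log(2n/\varepsilon)$. ∎

### 4.4. The number of distinct convex bodies

**Theorem 4.6.** *For $0<\varepsilon<1$ there is a list of at most $\exp\exp\big(C\varepsilon^{-1}\log^{20}(2n/\varepsilon)\big)$ isotropic convex bodies such that every isotropic convex body $K$ is $\varepsilon$-close in gauges to some member $L$. For such a pair and every $0<\eta<1$,*
$$\operatorname{vol}L\le(1+\varepsilon)^n\operatorname{vol}K,\qquad\operatorname{vol}\big(K\setminus(1+3\varepsilon/\eta)L\big)\le\eta\operatorname{vol}K,\tag{4.9}$$
*and the same holds with $K$ and $L$ exchanged. In particular,*
$$\log\mathcal N(n,\varepsilon)\le\exp(C\varepsilon^{-1}\log^{20}n)\qquad(1/n\le\varepsilon<1).$$

*Proof.* Assign to each isotropic body a polynomial from Theorem 4.5 with accuracy $\varepsilon/8$, using a common $n'$ and a common degree bound $k$. These polynomials lie in a space of dimension at most $n(n'+1)^k$, which we norm by $\mathbb E|P(G)|$. By (4.8) for the Euclidean norm, they lie in the ball of radius $2\sqrt n$. With $\delta=c\varepsilon/\log n$, divide this ball into at most
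$$(C\sqrt n/\delta)^{\,n(n'+1)^k}\tag{4.10}$$
cells of diameter at most $\delta$. Keep one body from each occupied cell. If bodies with uniform vectors $X,X'$ share a cell, then (4.8) and (2.1) give $(1-\varepsilon/8)\mathbb E\varphi(X)\le(1+\varepsilon/4)\mathbb E\varphi(X')$, and symmetrically. This proves the first claim.

Let $X,X'$ be uniform on $K,L$, and put $t=(\operatorname{vol}K/\operatorname{vol}L)^{1/n}$. Since $\mathbb P(\|X\|_L\le r)\le(r/t)^n$,
$$\frac{nt}{n+1}\le\mathbb E\min(\|X\|_L,t)\le\mathbb E\|X\|_L\le(1+\varepsilon)\,\mathbb E\|X'\|_L=\frac{n(1+\varepsilon)}{n+1}.$$
Hence $t\le1+\varepsilon$, and by symmetry $t\ge1/(1+\varepsilon)$. The same display gives $\mathbb E(\|X\|_L-t)_+\le1+\varepsilon-t\le2\varepsilon$. Markov's inequality now yields (4.9). For the last claim, use accuracy $\varepsilon/900$ and $\eta=0.01$. ∎

### 4.5. Scaling of the number of samples with dimension

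**Theorem 4.7.** *For every $1/n\le\varepsilon\le1/2$ there is a successful two-stage sampler with*
$$m\le\exp(C\varepsilon^{-1}\log^{20}n),\qquad N\le e^{C\varepsilon n}.$$
*In particular, $m+N\le\exp(C\sqrt n\log^{10}n)$ is attainable.*

*Proof.* Write an admissible body as $K=x_0+AK_0$ with $K_0$ isotropic. By (R5), $|x_0|$, $\|A\|_{op}$ and $\|A^{-1}\|_{op}$ are at most $2^n$. Apply Theorem 4.6 with $\eta=10^{-4}$, and then Lemma A.1 to each listed body. This gives a family $\mathcal L$ with $\log|\mathcal L|\le\exp(C\varepsilon^{-1}\log^{20}n)$. For each admissible $K$, some member misses at most a fraction $\eta$ of $K$ and has volume at most $\kappa V$, where $\kappa=8e^{C\varepsilon n}$.

Run Algorithm 1. Its pilot uses $\mathrm{poly}(n,t)$ extents. By Hoeffding's inequality and a union bound, with probability at least $0.98$ the observed missed fraction is within $\eta$ of the true one for every member. In that case the chosen $L$ misses at most a fraction $3\eta$ of $K$, and $\operatorname{vol}L\le\kappa V$.

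We finish by truncating the weights, as in [8]. Let $p=v_nS^n/V$, the density of the direction of a uniform point of $K$. Then $V_N/V$ is the average of $p/q$ over the samples. For any set $E$ of directions, comparing the cones over $E$ in $K$ and in $L$ gives
$$p(E)\le3\eta+2\kappa\,q(E).$$
For $E=\{p>4\kappa q\}$ this implies $p(E)\le6\eta$.

By Markov's inequality, the samples in $E$ contribute more than $0.04$ to $V_N/V$ with probability at most $0.015$. The contribution of the remaining samples has mean $1-p(E)$ and variance at most $4\kappa/N$. For $N=\lceil10^5\kappa\rceil$, it deviates from its mean by more than $0.05$ with probability at most $0.016$. So the sampler succeeds.

For the last claim, take $\varepsilon=\log^{10}n/\sqrt n$ for large $n$, and adjust $C$ for the remaining dimensions. ∎

## 5. Estimation of log-concave integrals

### 5.1. Problem statement

Let $f$ be integrable and log-concave on a convex domain, positive near the origin, and extended by zero. Estimate $\int f$ by importance sampling of the radial integrals $i(\hat s)=\int_0^\infty r^{n-1}f(r\hat s)\,dr$ used in [1]. We assume that these can be evaluated exactly.

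### 5.2. Solution

By a theorem of Ball [2] (see [19] for functions that are not even), $(n\,i(\hat s))^{1/n}$ is the extent function of a convex body $K_f$. Polar coordinates give $\operatorname{vol}K_f=\int f$. Therefore, whenever $B\subset K_f\subset2^nB$, Theorem 4.7 applies with evaluations of $i$ in place of extents. The lower bounds of the next section apply as well, since $f$ may be the indicator of a convex body.

## 6. Examples and lower bounds

Removing caps from a ball is a standard way to hide information in a convex body [7, 12]; see also [15]. We take products of such bodies, and tune the dimension of the factors to the number of queries.

### 6.1. Products of balls with caps removed

**Lemma 6.1.** *For $d\ge3$ there are finitely many half-spaces $\{x:\langle\theta_j,x\rangle>1\}$, $|\theta_j|=1$, with the following properties in the ball of radius 2 in $\mathbb R^d$. Each covers the same fraction $\alpha\le e^{-d/8}$ of the ball. Together they cover at most half of it. At least $1/20$ of it is covered exactly once.*

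*Proof.* Let $\alpha'$ be the measure of $\{\theta:\langle\theta,e_1\rangle>1/2\}$ in $S^{d-1}$. Then $\alpha\le\alpha'\le\min(1/2,e^{-d/8})$. A coordinate has density $c_d(1-t^2)^{(d-3)/2}$ on the unit sphere and $c_{d+2}(1-t^2)^{(d-1)/2}$ on the unit ball, with $c_{d+2}\ge c_d$. The function $1-t^2$ has mean $5/12$ on $[1/2,1]$. Chebyshev's inequality for two non-increasing functions thus gives $\alpha\ge5\alpha'/12$.

Choose $J=\lfloor1/(2\alpha')\rfloor\ge1/(4\alpha')$ directions independently and uniformly. Each point of the ball lies in a given half-space with probability at most $\alpha'$. The expected fraction covered exactly once is therefore at least $J\alpha(1-J\alpha')\ge5/96>1/20$. The union always covers at most $J\alpha\le1/2$. ∎

Let $3\le d\le n$, $b=\lfloor n/d\rfloor$ and $D=\lceil b/80\rceil$. Take the product of $b$ such balls with the cube $[-1,1]^{n-bd}$, and regard the half-spaces of each factor as half-spaces of $\mathbb R^n$. Toss an independent fair coin for each half-space, and remove it from the product if its coin shows heads. The result is a convex body $K_\omega$ with $B\subset K_\omega\subset2\sqrt nB$. We use three facts.

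**(i)** A point of $K_\omega$ lies only in half-spaces whose coins show tails.

**(ii)** Each half-space contains at most a fraction $2\alpha$ of $K_\omega$, since every factor retains at least half of its ball.

**(iii)** Let $p_\omega$ be the fraction of $K_\omega$ lying in fewer than $D$ half-spaces. Then $\mathbb Ep_\omega\le e^{-b/320}$, which is below $0.01$ for $b\ge1500$.

To see (iii), draw the coins and then a uniform point of $K_\omega$. The factors are independent. In each one, half of the singly covered volume survives on average, so the point lies in a half-space of that factor with probability at least $1/40$. The Chernoff bound gives the claim.

### 6.2. The number of samples

**Theorem 6.2.** *Every successful two-stage sampler satisfies*
$$\log N\ge\frac{cn}{\log(m+2)}-C .$$
*For large $n$, every successful fully adaptive sampler satisfies $m+N\ge e^{c\sqrt n}$.*

*Proof.* Call a query *informative* if its answer may influence later choices. There are at most $M$ of these, where $M=m+1$ in the first case and $M=m+N$ in the second. Take $d=\lceil8\log(400M)\rceil$, so that $4\alpha M\le0.01$. It suffices to prove $\log N\ge cn/d-C$. This is trivial unless $b\ge1500$, which we assume.

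Run the sampler on $K_\omega$. A ray from the origin never leaves one of our half-spaces after entering it. To answer an informative query, list the unrevealed half-spaces in the order in which the ray enters them, breaking ties by index. Reveal their coins until heads appears or the list ends. This determines the extent, and reveals at most two coins in expectation. The unrevealed coins remain independent and fair.

Let $\mathcal R_i$ be the set of half-spaces revealed before sample $i$, so that $\mathbb E|\mathcal R_i|\le2M$. Let $E_i$ be the event that the ray along $\hat s_i$ enters at least $D$ unrevealed half-spaces and that the first $D$ of them show tails. Then $\mathbb P(E_i)\le2^{-D}$.

If $E_i$ fails, then by (i) every point of $K_\omega$ on this ray lies in fewer than $D$ unrevealed half-spaces. By (ii), such points form a fraction at most $p_\omega+2\alpha|\mathcal R_i|$ of $K_\omega$. Condition on all the coins and on the history that determines $q_i$, and integrate over $\hat s_i$. The factor $q_i$ cancels, leaving the volume of a set of such points. Averaging,
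$$\mathbb E\Big[\mathbf 1_{E_i^c}\,\frac{v_nS(\hat s_i)^n}{V\,q_i(\hat s_i)}\Big]\le\mathbb Ep_\omega+2\alpha\,\mathbb E|\mathcal R_i|\le0.02 .$$
By Markov's inequality and a union bound,
$$\mathbb P(V_N\ge V/2)\le0.04+N2^{-D}.$$
Success forces $N\ge2^{D-1}$, as required. ∎

The theorem concerns estimates of the form (3.1), and places no such limit on other uses of the extents. It is consistent with the $O(n)$ bound of [1], which holds the extent density fixed as $n$ grows.

### 6.3. The number of bodies and the degree

**Theorem 6.3.** *Let $1/n\le\varepsilon\le c/\log n$. Then $\log\mathcal N(n,\varepsilon)\ge e^{c/\varepsilon}$. Moreover, if (4.8) can be achieved for every isotropic convex body by a polynomial of degree at most $k$ in $n'$ variables, then $k\log(n'+1)\ge c/\varepsilon$.*

*Proof.* Take $d=\lfloor1/(3000\varepsilon)\rfloor\ge3$ and $\kappa=16(1+\varepsilon)^{2n}$. Then $b\ge1500\,\varepsilon n\ge1500$ and $\kappa\le2^{D-3}$.

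Take a list of size $\mathcal N(n,\varepsilon)$, with its members in isotropic position. For each $\omega$, an affine image $x_0+AL$ of some member contains 99% of $K_\omega$ and has volume at most $2(1+\varepsilon)^{2n}\operatorname{vol}K_\omega$. Its intersection with $K_\omega$ has volume at least $v_n/2$, lies in $2\sqrt nB$, and lies in a slab of width $2(n+1)/\|A^{-1}\|_{op}$. Hence $\|A^{-1}\|_{op}\le n^{Cn}$. The volume bound gives $|\det A|\le n^{Cn}$, and so $\|A\|_{op}$ and $|x_0|$ are at most $n^{Cn^2}$.

By Lemma A.1, there is then a fixed family $\mathcal L$ of at most $\mathcal N(n,\varepsilon)\,e^{Cn^5}$ sets such that every $K_\omega$ is *served* by a member $L$, meaning that
$$\operatorname{vol}(K_\omega\cap L)\ge\tfrac12\operatorname{vol}K_\omega,\qquad\operatorname{vol}L\le\kappa\operatorname{vol}K_\omega .$$

Fix $L\in\mathcal L$, and let $M=\lfloor1/(16\alpha D)\rfloor$. Let $\mathcal S\subset L^M$ be the set of tuples whose points together lie in at least $MD$ distinct half-spaces. By (i),
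$$\mathbb E\operatorname{vol}(\mathcal S\cap K_\omega^M)\le2^{-MD}(\operatorname{vol}L)^M .$$
Suppose that $L$ serves $K_\omega$ and that $p_\omega\le1/8$. Choose $M$ points of $K_\omega\cap L$ in turn. Require each to lie in at least $D$ half-spaces and in no marked one, and then mark the first $D$ of its half-spaces. By (ii), the admissible points at each step fill at least a fraction $\frac12-\frac18-2\alpha MD\ge\frac14$ of $K_\omega$. Therefore
$$\operatorname{vol}(\mathcal S\cap K_\omega^M)\ge\big(\operatorname{vol}L/(4\kappa)\big)^M .$$
By Markov's inequality, this occurs with probability at most $(4\kappa2^{-D})^M\le2^{-M}$.

By (iii), $p_\omega\le1/8$ with probability at least $1/2$. Hence $|\mathcal L|\ge2^{M-1}$, and
$$\log\mathcal N(n,\varepsilon)\ge ce^{d/8}/n-Cn^5\ge e^{c/\varepsilon}$$
in the stated range of $\varepsilon$.

For the second claim, the count (4.10) and the rest of the proof of Theorem 4.6 give $\log\mathcal N(n,C\varepsilon)\le Cn(n'+1)^k\log n$. Compare this with the first claim, decreasing $c$ if necessary. ∎

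## Appendix A. Rounding of affine maps

**Lemma A.1.** *Let $L$ be an isotropic convex body and let $R\ge2$. There is a family of at most $(Rn)^{Cn^2}$ affine images of $L$ with the following property. Every $x_0+AL$ with $|x_0|,\|A\|_{op},\|A^{-1}\|_{op}\le R$ is contained in a member of at most 8 times its volume.*

*Proof.* Let $\zeta=1/(2Rn(n+2))$. Round the entries of $x_0$ and $A$ to a grid of mesh $\zeta/n$, obtaining $x_0'$ and $A'$. There are at most $(Rn)^{Cn^2}$ outcomes. We have $|x_0-x_0'|\le\zeta$, $\|A-A'\|_{op}\le\zeta$ and $\|A'^{-1}\|_{op}\le2R$. Since $B\subset L\subset(n+1)B$,
$$x_0+AL\subset x_0'+A'L+(n+2)\zeta B\subset x_0'+(1+1/n)A'L .$$
The ratio of the volumes is at most $(1+1/n)^n(1+R\zeta)^n\le e^2<8$. ∎
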